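\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode,float}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Proximity Operator of a Sublinear Function over $\ell_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the set-valued proximity operator of $\mu N(x)/\|x\|_2$ for every nonnegative closed sublinear function $N$.
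This extends the finite-candidate theorem of Shen and Song for $N=\|\cdot\|_1$ to numerators with no sign or permutation symmetry.
Apart from the origin and an explicit family of extreme directions, every proximal point of $y$ is a rescaled point of the path $t\mapsto\prox_N(ty)$.
Each affine piece of this path contributes at most one candidate, determined by a quartic equation.
We obtain exact $O(n\log n)$ algorithms for weighted $\ell_1$ norms, group norms, and one-dimensional total variation.
A pruning test then avoids traversing the path.
If $N$ is a norm of bounded distortion and the path has $K$ pieces, the optimal path candidates are found exactly with $O(\log K)$ convex proximal evaluations, for every $y$ and on average over $\mu$.
For $\ell_1/\ell_2$ itself, the same algorithm takes $O(n)$ operations on average over $\mu$, and the full proximal set has at most $n+2$ points, which is sharp.
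Finally, exact minimization is NP-hard when $N$ is the $\ell_1$ norm of tight-frame coefficients.
When the ratio is set to zero at the origin, relative error $\varepsilon$ takes $\Theta(\varepsilon^{-1/2})$ convex proximal evaluations in the worst case.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $N:\bR^n\to[0,\infty]$ be lower semicontinuous, convex, and positively homogeneous, with $N(0)=0$ and $N(x)<\infty$ for some $x\neq0$.
Writing $\|\cdot\|$ for the Euclidean norm, we consider the ratio
\begin{equation}\label{eq:h}
 h(x)=\begin{cases}\dfrac{N(x)}{\|x\|},&x\neq0,\\[2mm] a,&x=0,\end{cases}
 \qquad 0\leq a\leq\min_{\|w\|=1}N(w).
\end{equation}
The upper bound on $a$ makes $h$ lower semicontinuous.
The choice $N=\|\cdot\|_1$ gives the usual $\ell_1/\ell_2$ measure of sparsity.
Other choices give scale-invariant measures of weighted sparsity, group sparsity, sparsity of differences, and sparsity in a frame.
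Infinite values of $N$ encode conic constraints.

Splitting methods use such a penalty through its proximity operator.
For $y\in\bR^n$ and $\mu>0$, this is the nonempty set
\begin{equation}\label{eq:prox}
 \prox_{\mu h}(y):=\argmin_{x\in\bR^n}Q(x),\qquad
 Q(x):=\tfrac12\|x-y\|^2+\mu h(x).
\end{equation}

Earlier work on \eqref{eq:prox} has concentrated on $N=\|\cdot\|_1$.
Tao \cite{Tao} gave a formula for a proximal point in terms of its support size, and Tao and Zhang \cite{TZ} treated a nonnegativity constraint.
Jia, Prater-Bennette, and Shen \cite{JPS} separated radius from direction for functions invariant under scaling and signed permutations.
The closest result is due to Shen and Song \cite{SS}.
They showed that, up to permutations, the proximal directions lie among at most $n$ candidates, one for each support size.
They described these candidates by quartic equations and found a proximal point in $O(n\log n)$ operations.
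Their proof sorts the data and uses the fact that an optimal support is a prefix, so it depends on the symmetry of the $\ell_1$ norm.
For quotients of general one-homogeneous functions, Wang, Aujol, Gilboa, and Lou \cite{WAGL} proposed an iterative method, whose analysis concerns stationary points rather than global minimizers.

We keep the polar decomposition of \cite{JPS,SS} but reverse the order of minimization.
For a fixed radius, the best direction is found by a convex proximal problem, and only a scalar nonconvex problem remains.
For $N=\|\cdot\|_1$ this produces a rescaled soft thresholding, a form that also occurs in \cite{Tao} and, for related problems, in \cite{TP,LY}.

This paper makes four contributions.
First, we remove all symmetry assumptions from the finite-candidate theorem.
Support sizes are replaced by the affine pieces of $t\mapsto\prox_N(ty)$, and there is still at most one candidate per piece (Theorems~\ref{thm:finite} and~\ref{thm:quartic}).
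This covers every polyhedral $N$.
Second, we give an exact algorithm whose number of convex proximal evaluations, averaged over $\mu$, is logarithmic in the number of pieces (Theorem~\ref{thm:average}).
Third, we improve two conclusions of \cite{SS} for $\ell_1/\ell_2$ itself.
The cost falls to $O(n)$ on average over $\mu$, for every $y$ (Theorem~\ref{thm:linear}).
Moreover, the full proximal set has at most $n+2$ elements, so the combinatorially large output allowed for in \cite{SS} never occurs (Corollary~\ref{cor:count}).
Fourth, we determine the limits of the extension.
The exact problem is NP-hard already for tight frames (Theorem~\ref{thm:np}), and the worst-case number of evaluations needed for relative error $\varepsilon$ is $\Theta(\varepsilon^{-1/2})$ (Theorems~\ref{thm:approx} and~\ref{thm:oracle}).

Two restrictions should be noted.
We do not lower the worst-case bound $O(n\log n)$ for $\ell_1/\ell_2$ at a prescribed $\mu$.
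Also, when $a>0$, certain extreme directions must be examined separately.
We do this for $\ell_1$ and for weighted group norms, but for a general $N$ our cost bounds for the whole problem assume $a=0$.

Section~\ref{sec:path} reduces \eqref{eq:prox} to a scalar problem, and Section~\ref{sec:structure} characterizes its candidates.
Section~\ref{sec:algorithms} gives the path scan and the approximation scheme.
Section~\ref{sec:pruning} analyzes the pruning test, and Section~\ref{sec:lower} proves the lower bounds.

\section{Proximity operator via a convex path}\label{sec:path}

We begin by expressing proximal points of $h$ through those of $N$.
Since $\prox_{\mu h}(0)=\{0\}$, we assume $y\neq0$ from now on.
For a unit vector $w$ and $t>0$,
\begin{align}
 Q(\mu tw)&=\tfrac12\|y\|^2+\tfrac12\mu^2t^2-\mu\bigl(t\ip yw-N(w)\bigr)\label{eq:polar1}\\
 &=\tfrac12\|y\|^2+\tfrac12\bigl(\mu t-\ip yw\bigr)^2+G(w),\label{eq:polar2}
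\end{align}
where $G(w):=-\frac12\ip yw^2+\mu N(w)$.

The function $N$ is the support function of the closed convex set $C:=\partial N(0)$, which contains the origin, and
\[
 \partial N(x)=\{c\in C:\ip cx=N(x)\}.
\]
For $t\geq0$, define the \emph{path} $p$ and its companions by
\[
 p(t):=\prox_N(ty),\qquad q(t):=ty-p(t),\qquad d(t):=\|p(t)\|.
\]
The point $p(t)$ is characterized by $q(t)\in\partial N(p(t))$, and $q(t)$ is the projection of $ty$ onto $C$.
In particular, $p$ is continuous and $p(0)=0$.
Let $u(t):=p(t)/d(t)$ if $d(t)>0$, and $u(t):=0$ otherwise.
Finally, set
\[
 \alpha(t):=\ip y{u(t)},\qquad x(t):=\alpha(t)u(t),\qquad
 \Phi(t):=\tfrac12\mu t^2-d(t).
\]
Of these functions of $t$, only $\Phi$ depends on $\mu$.

\begin{lem}\label{lem:d}
For $t\geq0$,
\begin{equation}\label{eq:d}
 d(t)=\max_{\|w\|\leq1}\bigl\{t\ip yw-N(w)\bigr\}=t\alpha(t)-N(u(t)),
\end{equation}
and $u(t)$ is the only maximizer when $d(t)>0$.
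The function $d$ is convex, and both $d$ and $\alpha$ are nondecreasing.
Wherever $d>0$, it is differentiable and $d'=\alpha>0$.
\end{lem}
\begin{proof}
We have $N(w)\geq\ip{q(t)}w$ for all $w$, with equality at $w=u(t)$.
Hence $t\ip yw-N(w)\leq\ip{p(t)}w$, with equality at $u(t)$.
The Cauchy--Schwarz inequality gives \eqref{eq:d} and uniqueness.
By \eqref{eq:d}, $d$ is convex and $\alpha(t)$ is a subgradient of $d$ at $t$.
Thus $\alpha$ is nondecreasing, and so is $d$ because $\alpha(0)=0$.
On $\{d>0\}$ the subgradient $\alpha$ is continuous, so it is the derivative of $d$.
It is positive there because $t\alpha(t)\geq d(t)$.
\end{proof}

The \emph{parameter} of a nonzero proximal point $x^*$ is $t^*:=\|x^*\|/\mu$.
We call $x^*$ \emph{regular} if $d(t^*)>0$ and \emph{exceptional} otherwise.
Put $\cE:=\emptyset$ if $a=0$.
If $a>0$, put
\[
 \cE:=\Bigl\{\frac{\ip yw}{\|w\|^2}\,w:\ w\text{ is an extreme point of }\{N\leq1\},\ \ip yw>0\Bigr\}.
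\]
The following proposition locates both kinds of points.

\begin{prop}\label{prop:reduction}
Let $x^*\neq0$ be a proximal point with parameter $t^*$, and let $v:=x^*/\|x^*\|$.
Then $\mu t^*=\ip yv\leq\|y\|$, and the following statements hold.
\begin{enumerate}[(i)]
\item If $x^*$ is regular, then $x^*=x(t^*)$ and $t^*$ minimizes $\Phi$ over $\{t:d(t)>0\}$.
\item If $x^*$ is exceptional, then $a>0$ and $x^*\in\cE$.
\end{enumerate}
\end{prop}
\begin{proof}
Optimality in $t$ in \eqref{eq:polar2} gives $\mu t^*=\ip yv$.
Optimality in $w$ in \eqref{eq:polar1} shows that $v$ maximizes $t^*\ip yw-N(w)$ over the unit sphere.

If $d(t^*)>0$, then $v=u(t^*)$ by Lemma~\ref{lem:d}, and so $x^*=x(t^*)$.
The rest of (i) follows from
\begin{equation}\label{eq:value}
 Q(\mu tu(t))=\tfrac12\|y\|^2+\mu\Phi(t)\qquad\text{whenever }d(t)>0.
\end{equation}

Suppose that $d(t^*)=0$.
Then $\gamma:=N(v)-t^*\ip yv\geq0$, and \eqref{eq:polar1} gives $Q(x^*)>\frac12\|y\|^2$.
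Comparison with $Q(0)$ shows that $a>0$, and hence $N(v)>0$.
By the maximality of $v$ and homogeneity,
\begin{equation}\label{eq:minorant}
 N(w)\geq t^*\ip yw+\gamma\|w\|\qquad(w\in\bR^n).
\end{equation}
Let $v=(w_1+w_2)/2$ with $N(w_i)\leq N(v)$.
Convexity forces $N(w_i)=N(v)$, so $w_i\neq0$.
Averaging \eqref{eq:minorant} at $w_1,w_2$ and using $\|w_1\|+\|w_2\|\geq2$ shows that it is an equality at both points.
By \eqref{eq:polar1}, both vectors $\mu t^*w_i/\|w_i\|$ are therefore proximal points.
The first assertion of the proposition gives $\ip y{w_i}=\mu t^*\|w_i\|$.
Adding these identities yields $\|w_1\|+\|w_2\|=2=\|w_1+w_2\|$.
Thus $w_1$ and $w_2$ are positive multiples of each other, and they coincide because $N(w_1)=N(w_2)>0$.
Hence $v/N(v)$ is an extreme point of $\{N\leq1\}$, and $x^*=\ip yv\,v\in\cE$.
\end{proof}

We also need to compare a proximal point with an arbitrary point of the path.
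The next inequality underlies both the approximation scheme and the pruning test.

\begin{lem}\label{lem:compare}
If $t^*$ is the parameter of a nonzero proximal point and $d(t)>0$, then
\[
 0\leq Q(x(t))-\min Q\leq\tfrac12\mu^2(t-t^*)^2-\tfrac12\bigl(\mu t-\alpha(t)\bigr)^2.
\]
\end{lem}
\begin{proof}
Let $v$ be the direction of the proximal point.
By \eqref{eq:polar1} and \eqref{eq:d}, $Q(\mu tu(t))\leq Q(\mu tv)$.
By \eqref{eq:polar2}, the left side equals $Q(x(t))+\frac12(\mu t-\alpha(t))^2$, and the right side equals $\min Q+\frac12\mu^2(t-t^*)^2$.
\end{proof}

\section{Finite-candidate characterization}\label{sec:structure}

We now turn the scalar problem into a finite comparison.
A \emph{piece} is a closed interval of positive length, possibly unbounded, on which $p$ is affine.
We say that the path \emph{has $K$ pieces} if $[0,\infty)$ is the union of $K$ pieces with disjoint interiors.
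Their common endpoints are called \emph{breakpoints}.
The following fact is standard in parametric quadratic programming.

\begin{lem}\label{lem:pieces}
If $C$ is a polyhedron, then the path has at most as many pieces as $C$ has nonempty faces.
If $N(x)=\|Ax\|_1$ and $A$ has $m$ rows, it has at most $3^m$ pieces.
\end{lem}
\begin{proof}
Each set $\partial N(p(t))$ is a nonempty face of $C$.
Suppose that $s$ and $t$ give the same face $F$.
Let $(\bar t,\bar p,\bar q)$ be a convex combination of $(s,p(s),q(s))$ and $(t,p(t),q(t))$.
The vectors exposing $F$ form a convex set, so $\bar q\in F=\partial N(\bar p)$.
Since $\bar p+\bar q=\bar ty$, we get $p(\bar t)=\bar p$.
Thus the values of $t$ giving a fixed face form an interval on which $p$ is affine.
The closures of those intervals that have positive length are the required pieces.
For $N=\|A\cdot\|_1$, the face $\partial N(x)$ is determined by the sign vector of $Ax$.
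\end{proof}

On a piece $I$, write $p(t)=tb-c$ and set
\begin{equation}\label{eq:S}
 S_2:=\|b\|^2,\qquad S_1:=\ip bc,\qquad S_0:=\|c\|^2,\qquad D:=S_0S_2-S_1^2\geq0.
\end{equation}
On the interval $I_+:=\{t\in I:d(t)>0\}$, we have
\begin{equation}\label{eq:derivatives}
 d(t)^2=S_2t^2-2S_1t+S_0,\qquad
 \alpha(t)=\frac{S_2t-S_1}{d(t)},\qquad
 \Phi''(t)=\mu-\frac{D}{d(t)^3}.
\end{equation}
Here $\Phi''$ refers to the restriction of $\Phi$ to $I$, so it is one-sided at the endpoints.
Define
\[
 \cT_I:=\{t\in I_+:\Phi'(t)=0,\ \Phi''(t)\geq0\},\qquad
 \cX_I:=\{x(t):t\in\cT_I\}.
\]

\begin{thm}\label{thm:finite}
For every piece $I$, the set $\cX_I$ has at most one element, and it contains every regular proximal point whose parameter lies in $I$.
If the path has pieces $I_1,\dots,I_K$, then
\begin{equation}\label{eq:finite}
 \prox_{\mu h}(y)=\argmin\Bigl\{Q(x):x\in\{0\}\cup\cE\cup\bigcup_{k=1}^K\cX_{I_k}\Bigr\}.
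\end{equation}
In particular, when $a=0$ there are at most $K$ nonzero proximal points.
\end{thm}
\begin{proof}
If $D=0$, then $\Phi''=\mu>0$, so $\Phi'$ has at most one zero in $I_+$.
If $D>0$, then $\Phi''$ is strictly increasing on $I_+$, because $d$ is.
For $t\in\cT_I$ it follows that $\Phi''>0$, and hence $\Phi'>0$, to the right of $t$ in $I_+$.
Thus $\cT_I$ cannot contain two points.

Let $t^*\in I$ be the parameter of a regular proximal point.
By Proposition~\ref{prop:reduction}, it minimizes $\Phi$ over the open set $\{d>0\}$, so $\Phi'(t^*)=0$.
A second-order expansion within $I$ gives $\Phi''(t^*)\geq0$, also when $t^*$ is an endpoint.
Hence the proximal point $x(t^*)$ belongs to $\cX_I$.
By Proposition~\ref{prop:reduction}(ii), the candidate set in \eqref{eq:finite} therefore contains every proximal point, which proves \eqref{eq:finite}.
\end{proof}

The candidate on a piece is located from the three numbers $S_0,S_1,S_2$ by the quartic
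\begin{equation}\label{eq:psi}
 \psi_I(t):=\mu^2t^2(S_2t^2-2S_1t+S_0)-(S_2t-S_1)^2.
\end{equation}

\begin{thm}\label{thm:quartic}
Let $I$ be a piece and $t\in I_+$.
Then $t\in\cT_I$ if and only if $\psi_I(t)=0$ and $\psi_I'(t)\geq0$.
In that case,
\begin{equation}\label{eq:candidate}
 x(t)=\frac{\mu t}{d(t)}(tb-c),\qquad
 Q(x(t))=\tfrac12\|y\|^2+\tfrac12\mu^2t^2-\mu d(t).
\end{equation}
\end{thm}
\begin{proof}
Since $\Phi'=\mu t-\alpha$, equation \eqref{eq:derivatives} gives $\psi_I=d^2(\mu t+\alpha)\Phi'$ on $I_+$.
The factor $d^2(\mu t+\alpha)$ is smooth and positive.
Thus $\psi_I$ and $\Phi'$ have the same zeros, and their derivatives have the same sign at each zero.
At a zero we have $\alpha(t)=\mu t$, and \eqref{eq:candidate} follows from \eqref{eq:value}.
\end{proof}

\begin{example}\label{ex:l1}
Let $N=\|\cdot\|_1$.
Then $p_i(t)=\operatorname{sign}(y_i)(t|y_i|-1)_+$, the breakpoints are the numbers $1/|y_i|$ with $y_i\neq0$, and $\cE\subseteq\{y_ie_i:y_i\neq0\}$.
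On a piece with $k$ active coordinates, $S_0=k$, while $S_1$ and $S_2$ are the sums of $|y_i|$ and $y_i^2$ over those coordinates.
The substitution $\lambda=S_2-S_1/t$ turns $\psi_I(t)=0$ into
\[
 \lambda^4-2S_2\lambda^3+(S_2^2-k\mu^2)\lambda^2+2\mu^2D\lambda-\mu^2S_2D=0,
\]
which is the quartic of \cite[Section~3]{SS}.
\end{example}

Formula \eqref{eq:finite} describes the full proximal set, with no later expansion by permutations.
It therefore yields an exact bound on the size of that set.

\begin{cor}\label{cor:count}
For $N=\|\cdot\|_1$ and all $y$, $\mu$, and $a\in[0,1]$, the set $\prox_{\mu h}(y)$ has at most $n+2$ elements.
This bound is attained for every $n\geq2$.
\end{cor}
\begin{proof}
Suppose that exactly $m$ coordinates of $y$ have the largest magnitude.
There are at most $n-m+1$ breakpoints, and $p$ vanishes on the first piece.
Hence there are at most $n-m+1$ regular proximal points.
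Since $Q(y_ie_i)=\frac12(\|y\|^2-y_i^2)+\mu$ for $y_i\neq0$, at most $m$ elements of $\cE$ are optimal.
Adding the origin gives the bound.

For sharpness, take $y=(1,\dots,1)$, $\mu=(1+\sqrt n)/2$, and $a=\sqrt n/(1+\sqrt n)$.
Here $x(t)=y$ whenever $d(t)>0$, so every proximal point is one of $0,y,e_1,\dots,e_n$.
All of these points have objective value $\mu\sqrt n$.
\end{proof}

\section{Algorithms and their complexity}\label{sec:algorithms}

Theorems~\ref{thm:finite} and~\ref{thm:quartic} convert any path algorithm for $N$ into an exact algorithm for $h$.
As in \cite{SS}, we charge unit cost for an arithmetic operation, a comparison, a square root, or the solution of a quartic equation.

\begin{algorithm}[H]
\caption{Path scan for $\prox_{\mu h}(y)$.}\label{alg:scan}
\begin{algorithmic}[1]
\For{each piece $I$ of the path, in order}
\State Update $S_0,S_1,S_2$ and find $\cT_I$ by Theorem~\ref{thm:quartic}.
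\State If $\cT_I=\{t\}$, record $t$ and the objective value in \eqref{eq:candidate}.
\EndFor
\State \Return all minimizers of $Q$ among $0$, $\cE$, and the recorded candidates.
\end{algorithmic}
\end{algorithm}

\begin{cor}\label{cor:fast}
Let $N$ be one of the following functions.
\begin{enumerate}[(i)]
\item A weighted group norm $\sum_Vw_V\|x_V\|$, where the sets $V$ partition the coordinates and $w_V>0$. This includes all weighted $\ell_1$ norms.
\item The total variation $\sum_{i<n}|x_{i+1}-x_i|$.
\end{enumerate}
For every $y$, $\mu$, and admissible $a$, Algorithm~\ref{alg:scan} identifies all proximal points in $O(n\log n)$ operations.
Each of them can then be written out in $O(n)$ operations.
\end{cor}
\begin{proof}
In case (i), $p(t)_V=(t-w_V/\|y_V\|)_+y_V$ if $y_V\neq0$, and $p(t)_V=0$ otherwise.
We sort the breakpoints $w_V/\|y_V\|$.
When $V$ becomes active, $(S_0,S_1,S_2)$ increases by $(w_V^2,w_V\|y_V\|,\|y_V\|^2)$.
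Every extreme point of $\{N\leq1\}$ is supported in one group, and $h$ is constant on the nonzero vectors supported in that group.
An exceptional proximal point must therefore be the restriction of $y$ to a group.
These restrictions are compared in $O(n)$ operations.

In case (ii), necessarily $a=0$.
We use two known facts about $\prox_{\lambda N}(y)$.
As $\lambda$ increases, its maximal constant blocks merge and never split \cite{FHHT}.
The sequence of at most $n-1$ mergers can be computed in $O(n\log n)$ operations \cite[Section~2]{Hoe}.
Now $p(t)=t\prox_{N/t}(y)$.
Summing the optimality conditions over a block $V$ shows that $p(t)$ equals $(tY_V-s_V)/|V|$ on $V$.
Here $Y_V=\sum_{i\in V}y_i$, and $s_V$ is the number of lower neighboring blocks minus the number of higher ones.
Consequently,
\[
 (S_0,S_1,S_2)=\sum_V\frac1{|V|}\bigl(s_V^2,\ s_VY_V,\ Y_V^2\bigr).
\]
A merger replaces two terms by one, so each update costs $O(1)$.
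The blocks at a given $t$ are recovered in $O(n)$ operations from the merger times of adjacent coordinates.
\end{proof}

For a general $N$, the path may have very many pieces or fail to be piecewise affine.
One can still discretize the single nonconvex variable, as Vavasis \cite{Vav} did for indefinite quadratic programs.
A cosine grid gives a relative error bound that is independent of $n$, $N$, $y$, and $\mu$.

\begin{thm}\label{thm:approx}
Let $a=0$ and $m\geq1$, and put $t_j:=\mu^{-1}\|y\|\cos\frac{j\pi}{2m}$ for $0\leq j<m$.
The best point $\hat x$ among $0,x(t_0),\dots,x(t_{m-1})$ is found with $m$ evaluations of $\prox_N$ and satisfies
\[
 Q(\hat x)\leq\Bigl(1+\frac{\pi^2}{4m^2}\Bigr)\min Q.
\]
\end{thm}
\begin{proof}
The values $N(u(t_j))$ needed for the comparison are given by \eqref{eq:d}.
We may assume that there is a nonzero proximal point $x^*$, which is regular since $a=0$.
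Write $\mu t^*=\|y\|\cos\theta$ with $0\leq\theta<\pi/2$.
By Proposition~\ref{prop:reduction},
\[
 \min Q\geq\tfrac12\|x^*-y\|^2=\tfrac12\|y\|^2\sin^2\theta.
\]
For $j=\lfloor2m\theta/\pi\rfloor$, we have $0\leq\mu(t_j-t^*)\leq\frac{\pi}{2m}\|y\|\sin\theta$.
In particular $d(t_j)>0$, and Lemma~\ref{lem:compare} gives the claim.
\end{proof}

\section{Further speedup with a pruning test}\label{sec:pruning}

Algorithm~\ref{alg:scan} visits every piece, just as the pruned scan of \cite{SS} tests every support size.
We now discard whole intervals without determining the pieces inside them.
Two tests suffice, and both use only the values of $p$ at the endpoints.

\begin{thm}\label{thm:prune}
Let $0\leq s<t$.
\begin{enumerate}[(i)]
\item If $[s,t]$ contains the parameter of a regular proximal point, then
\begin{equation}\label{eq:prune}
 d(t)>0\qquad\text{and}\qquad|\mu t-\alpha(t)|\leq\mu(t-s).
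\end{equation}
\item The interval $[s,t]$ is a piece if and only if
\begin{equation}\label{eq:affine}
 \ip{p(t)-p(s)}{q(t)-q(s)}=0.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) follows from the monotonicity of $d$ and Lemma~\ref{lem:compare}.

For (ii), the inner product in \eqref{eq:affine} is the sum of the nonnegative numbers
\[
 N(p(t))-\ip{q(s)}{p(t)}\qquad\text{and}\qquad N(p(s))-\ip{q(t)}{p(s)}.
\]
If it vanishes, then $q(s)$ and $q(t)$ both belong to $\partial N(p(s))\cap\partial N(p(t))$.
Let $(\bar t,\bar p,\bar q)$ be a convex combination of the two endpoint triples.
Then $\bar q\in C$, and convexity of $N$ gives $N(\bar p)\leq\ip{\bar q}{\bar p}$.
Thus $\bar q\in\partial N(\bar p)$ and $p(\bar t)=\bar p$.

Conversely, suppose that $p$, and hence $q$, is affine on $[s,t]$.
For $r\in(s,t)$, the affine function $\ip{p(r)}{q(\cdot)}$ is maximal at $r$, so $\ip{p(r)}{q(t)-q(s)}=0$.
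Letting $r$ tend to $s$ and to $t$ gives \eqref{eq:affine}.
\end{proof}

\begin{algorithm}[H]
\caption{Pruned bisection for $\prox_{\mu h}(y)$.}\label{alg:bisect}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $y$, $\mu$, $a$, and a number $T\geq\|y\|/\mu$
\State Evaluate $p(T)$ and place $[0,T]$ on a stack.
\While{the stack is nonempty}
\State Remove an interval $I=[s,t]$ from the stack.
\If{\eqref{eq:prune} fails}
\State Discard $I$.
\ElsIf{\eqref{eq:affine} holds}
\State Record the element of $\cX_I$, if any, using Theorem~\ref{thm:quartic}.
\Else
\State Split $I$: evaluate $p$ at its midpoint and place both halves on the stack.
\EndIf
\EndWhile
\State \Return all minimizers of $Q$ among $0$, $\cE$, and the recorded candidates.
\end{algorithmic}
\end{algorithm}

By Theorems~\ref{thm:finite} and~\ref{thm:prune}, Algorithm~\ref{alg:bisect} returns exactly $\prox_{\mu h}(y)$ whenever it terminates.
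We estimate its cost in the spirit of smoothed analysis \cite{ST}, with a bounded-density assumption as in \cite{BV}.
Kelner and Nikolova \cite{KN} gave a smoothed analysis of low-rank quasi-concave minimization under a random rotation.
Here only the scalar $\mu$ is random, and $N$ and $y$ are arbitrary.
Precisely, we fix $\mu_0>0$ and assume that
\begin{equation}\label{eq:model}
 \mu\in[\mu_0,2\mu_0],\qquad \ln\mu\text{ has a density bounded by }\phi,\qquad T=\|y\|/\mu_0.
\end{equation}
Necessarily $\phi>1$.
The uniform distribution on $[\mu_0,2\mu_0]$ satisfies \eqref{eq:model} with $\phi=2$.

The estimate involves the number
\[
 \kappa:=\sup\{\|y\|/\alpha(t):d(t)>0\},
\]
with $\kappa:=1$ if $d$ vanishes identically.
It is finite when the path has finitely many pieces.
Indeed, $\alpha$ is nondecreasing, and it is a positive constant inside the first piece on which $p$ is not identically zero.
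Moreover, $\kappa$ is at most the distortion of $N$: for $c_1>0$,
\begin{equation}\label{eq:kappa}
 c_1\|\cdot\|\leq N\leq c_2\|\cdot\|\quad\Longrightarrow\quad\kappa\leq c_2/c_1.
\end{equation}
To see this, note that \eqref{eq:d} gives $t\alpha(t)\geq d(t)+c_1$ and $t\|y\|\leq d(t)+c_2$ when $d(t)>0$.

\begin{thm}\label{thm:average}
Suppose that the path has $K$ pieces and that \eqref{eq:model} holds.
Then the loop in Algorithm~\ref{alg:bisect} terminates almost surely and records every regular proximal point.
The expected number of evaluations of $\prox_N$ is at most
\[
 1+(\log_2\kappa+3)\bigl(1+2\phi(\log_2K+3)\bigr).
\]
\end{thm}
\begin{proof}
After the first evaluation, there is one evaluation per split.
Put $\delta_l:=2^{-l}T$.
If $[0,\delta_l]$ is split, then \eqref{eq:prune} gives $d(\delta_l)>0$ and
\begin{equation}\label{eq:left}
 \alpha(\delta_l)\leq2\mu\delta_l\leq4\cdot2^{-l}\|y\|.
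\end{equation}
Thus $2^l\leq4\kappa$, and at most $J:=\lfloor\log_2\kappa\rfloor+3$ intervals of this form are split.
Every visited interval that does not start at $0$ is a dyadic subinterval of some $U_l:=[\delta_l,2\delta_l]$ with $1\leq l\leq J$.

Fix a dyadic subinterval $I=[s,s+\delta]$ of $U_l$ at depth $j\geq0$, so that $\delta=2^{-j}\delta_l\leq2^{-j}s$.
If $I$ is split, then \eqref{eq:prune} gives
\[
 \mu s\leq\alpha(s+\delta)\leq\mu(s+2\delta).
\]
Neither $I$ nor $\alpha$ depends on $\mu$.
These inequalities therefore confine $\ln\mu$ to a fixed interval of length $\ln(1+2\delta/s)\leq2^{1-j}$.
Hence
\begin{equation}\label{eq:probability}
 \Pr(I\text{ is split})\leq\min\{1,2\phi\,2^{-j}\}.
\end{equation}
A split interval must also have a breakpoint in its interior.
At most $\min\{2^j,K\}$ subintervals of $U_l$ at depth $j$ have this property, which is independent of $\mu$.
The expected number of splits inside $U_l$ is thus at most
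\[
 2\phi\sum_{j\geq0}\min\{1,K2^{-j}\}\leq2\phi(\log_2K+3).
\]
Summing over $l$ proves the bound.
Since the expectation is finite, the loop terminates almost surely.
\end{proof}

The logarithmic dependence on $K$ makes exponentially long candidate lists manageable.
Call $A\in\bR^{m\times n}$ a \emph{tight frame} if $A^{\mathsf T}A$ is a positive multiple of the identity.
For $N=\|A\cdot\|_1$, the ratio $h(x)$ is then a constant multiple of $\|Ax\|_1/\|Ax\|$.

\begin{cor}\label{cor:frame}
Let $A\in\bR^{m\times n}$ have rank $n$ and spectral condition number $\chi$, and let $N=\|A\cdot\|_1$ and $a=0$.
Under \eqref{eq:model}, Algorithm~\ref{alg:bisect} computes $\prox_{\mu h}(y)$ exactly by solving an expected number $O(\phi\,m\log(2m\chi))$ of convex quadratic programs.
For a tight frame, this is $O(\phi\,m\log(2m))$, whatever the entries of $A$ and $y$.
\end{cor}
\begin{proof}
Each evaluation of $\prox_N$ is a convex quadratic program.
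Lemma~\ref{lem:pieces} gives $K\leq3^m$, and \eqref{eq:kappa} gives $\kappa\leq\chi\sqrt m$.
\end{proof}

For the $\ell_1$ norm, the evaluations also become cheaper as the intervals shrink.
This removes the sorting step of \cite{SS}.

\begin{thm}\label{thm:linear}
Let $N=\|\cdot\|_1$ and $a\in[0,1]$.
For every $y\neq0$, under \eqref{eq:model}, Algorithm~\ref{alg:bisect} can be implemented to identify all proximal points in an expected number $O(n\log(2\phi))$ of operations.
Each point can then be written out in $O(n)$ operations.
\end{thm}
\begin{proof}
With an interval $I=[s,t]$, store the list of indices $i$ with $s|y_i|<1<t|y_i|$, and let $\nu(I)$ be its length.
Also store the sums of $1$, $|y_i|$, and $y_i^2$ over the indices with $s|y_i|\geq1$.
By Example~\ref{ex:l1}, $I$ is a piece exactly when its list is empty.
By \eqref{eq:derivatives}, the test \eqref{eq:prune} costs $O(1+\nu(I))$ operations.
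So does recording a candidate's parameter and value, or preparing the data for both halves.
A split interval has $\nu(I)\geq1$, and the lists of its halves are no longer than its own.
The set $\cE$ is examined in $O(n)$ operations.
The total cost is therefore
\[
 O\Bigl(n+\sum_{I\text{ split}}\nu(I)\Bigr).
\]

Consider first the subintervals of the sets $U_l$.
An index occurs in lists inside at most one $U_l$, and in at most one list at each depth.
By \eqref{eq:probability}, the expected contribution of these intervals is at most
\[
 n\sum_{j\geq0}\min\{1,2\phi\,2^{-j}\}\leq n(\log_2\phi+4).
\]

It remains to treat the intervals $[0,\delta_l]$.
If such an interval is split, then \eqref{eq:d} and \eqref{eq:left} give
\begin{equation}\label{eq:dsmall}
 d(\delta_l)\leq\delta_l\alpha(\delta_l)\leq4^{1-l}T\|y\|.
\end{equation}
Suppose that $[0,\delta_l]$ is split for some $l\geq4$.
Then $[0,\delta_3]$ and $[0,\delta_{l-1}]$ are split as well.
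Since $d(t)\geq t\|y\|-\sqrt n$, inequality \eqref{eq:dsmall} at level $3$ yields $T\|y\|\leq16\sqrt n$.
Each index in the list of $[0,\delta_l]$ satisfies $|p_i(\delta_{l-1})|>1$.
Using \eqref{eq:dsmall} at level $l-1$, we obtain
\[
 \nu([0,\delta_l])\leq d(\delta_{l-1})^2\leq16^{4-l}n.
\]
The intervals $[0,\delta_l]$ thus contribute at most $4n+16n/15$ for every $\mu$.
\end{proof}

Running this implementation in alternation with Algorithm~\ref{alg:scan}, and stopping when either finishes, retains the worst-case bound $O(n\log n)$ for every $\mu$.

\section{Lower bounds}\label{sec:lower}

We finally show that the averaging over $\mu$ cannot be dropped from Theorem~\ref{thm:average}, nor from Corollary~\ref{cor:frame} unless $\mathrm P=\mathrm{NP}$.
We also show that the rate in Theorem~\ref{thm:approx} is optimal.
Throughout this section, $\mu=1$, $a=0$, and $N$ is a norm.
By \eqref{eq:polar2} and the evenness of $G$,
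\begin{equation}\label{eq:minQ}
 \min Q=\tfrac12\|y\|^2+\min\Bigl\{0,\min_{\|w\|=1}G(w)\Bigr\}.
\end{equation}

\subsection{NP-hardness for tight frames}

For a square tight frame $A$, an orthogonal change of variables reduces the numerator $\|A\cdot\|_1$ to the case solved in \cite{SS}.
Redundancy changes the complexity.

\begin{thm}\label{thm:np}
Given a rational tight frame $A$ and a rational number $\tau$, it is NP-hard to decide whether $\min Q\leq\tau$ for $N=\|A\cdot\|_1$, $a=0$, $\mu=1$, and $y=(4,8,\dots,8)$.
\end{thm}
\begin{proof}
We reduce from Subset Sum, which is NP-complete \cite{Karp}.
Given positive integers $g_0,\dots,g_m$, the question is whether $\sum_ig_i\xi_i=g_0$ for some $\xi\in\{0,1\}^m$.
Sums over $i$ and $j$ run from $1$ to $m$.
Put
\[
 \Gamma:=g_0+\sum_ig_i,\qquad\beta_i:=4^{-i},\qquad\Delta:=\frac{16^{-m}}{2\Gamma}.
\]

\emph{Step 1: a problem with one concave direction.}
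This step adapts the geometric-weight construction of Pardalos and Vavasis \cite{PV}.
For $\xi\in[0,1]^m$, let
\begin{align*}
 f(\xi)&:=25\sum_i\beta_i^2\xi_i+64\sum_{i<j}\beta_i\beta_j(\xi_i+\xi_j-1)_++\Bigl|\sum_ig_i\xi_i-g_0\Bigr|,\\
 F(\xi)&:=f(\xi)-32\Bigl(\sum_i\beta_i\xi_i\Bigr)^2+7\sum_i\beta_i^2\xi_i^2.
\end{align*}
Expanding the square gives
\[
 F(\xi)=25\sum_i\beta_i^2\xi_i(1-\xi_i)
 -64\sum_{i<j}\beta_i\beta_j\min\{\xi_i\xi_j,(1-\xi_i)(1-\xi_j)\}
 +\Bigl|\sum_ig_i\xi_i-g_0\Bigr|.
\]
Each minimum is at most $\xi_i(1-\xi_i)$, as one sees by comparing $\xi_j$ with $1-\xi_i$.
Since $\sum_{j>i}\beta_j\leq\beta_i/3$, we obtain
\[
 F(\xi)\geq3\sum_i\beta_i^2\xi_i(1-\xi_i)+\Bigl|\sum_ig_i\xi_i-g_0\Bigr|.
\]
If the instance has a solution, then $F$ vanishes there, and $\min F=0$.
If it has none, then $\min F\geq\Delta$.
Indeed, when some $\xi_i$ is farther than $1/(2\Gamma)$ from $\{0,1\}$, the first term is at least $\Delta$.
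Otherwise, rounding $\xi$ shows that the second term is at least $1/2$.

\emph{Step 2: a norm that encodes $F$.}
Index the coordinates of $\bR^{m+1}$ by $0,\dots,m$.
Let $R$ be a sufficiently large absolute integer constant, and put
\[
 \delta:=\frac{\Delta}{Rm},\qquad\delta_i:=\delta\beta_i,\qquad M:=115m.
\]
All implied constants below are absolute and independent of $R$.
Define
\begin{align*}
 P(x):={}&25\sum_i\delta_i|x_i|+\delta^2\Bigl|\sum_i\frac{g_ix_i}{\delta_i}-g_0x_0\Bigr|\\
 &+32\sum_{i<j}\bigl(|\delta_jx_i+\delta_ix_j|+|\delta_jx_i+\delta_ix_j-\delta_i\delta_jx_0|\bigr).
\end{align*}
Let $B$ be the rational matrix, with one row for each absolute value, such that
\[
 \|Bx\|_1=31\sum_i|x_i|+M\sum_i\bigl(|x_i|+|x_i-\delta_ix_0|\bigr)+P(x).
\]
It has $O(m^2)$ rows, each of norm at most $2M$.
Set
\[
 \widetilde N(x):=2|x_0|+\sum_i|x_i|+\|Bx\|_1,\qquad
 \widetilde G(w):=-\tfrac12\ip yw^2+\widetilde N(w).
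\]

We claim that $\widetilde G$ attains its minimum over the sphere in the cone
\[
 \Omega:=\{x:0\leq x_i\leq\delta_ix_0\text{ for }1\leq i\leq m\}.
\]
For $w_0>0$, put $E(w):=\sum_i\dist(w_i,[0,\delta_iw_0])$.
Then $\widetilde G(w)=H(w)+2ME(w)$, where
\[
 H(w):=-\tfrac12\ip yw^2+\Bigl(2+M\sum_i\delta_i\Bigr)w_0+32\sum_i|w_i|+P(w).
\]
The Lipschitz constant of $P$ is $O(\delta(m+4^m\Gamma))=O(1/R)$, and $M\sum_i\delta_i=O(1/R)$.
Hence $H$ is Lipschitz on the unit ball with constant at most $\|y\|^2+3+32\sqrt m\leq M$.
Given a unit vector $w$ with $w_0>0$, clip each $w_i$ to $[0,\delta_iw_0]$ and normalize.
The resulting unit vector $\hat w\in\Omega$ satisfies $\|\hat w-w\|\leq2E(w)$.
Therefore
\[
 \widetilde G(\hat w)=H(\hat w)\leq H(w)+2ME(w)=\widetilde G(w).
\]
The claim follows because $\widetilde G$ is even and continuous.

The unit vectors in $\Omega$ are $w=(1,z)/\sqrt{1+\|z\|^2}$, where $z_i=\delta_i\xi_i$ and $\xi\in[0,1]^m$.
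Put $\sigma:=\sum_iz_i$ and $\eta:=M\sum_i\delta_i+32\sum_{i<j}\delta_i\delta_j$.
Direct substitution gives
\[
 \widetilde G(w)=-\frac{8+32\sigma+32\sigma^2}{1+\|z\|^2}
 +\frac{2+32\sigma+\eta+\delta^2f(\xi)}{\sqrt{1+\|z\|^2}}.
\]
Here $\|z\|\leq\sigma\leq\delta$, $\eta=O(m\delta)$, and $\delta^2f(\xi)=O(\delta^2\Gamma)=O(\delta)$.
Expanding the denominators, we find
\begin{equation}\label{eq:expansion}
\begin{aligned}
 \widetilde G(w)&=-6+\eta+\delta^2f(\xi)-32\sigma^2+7\|z\|^2+O(m\delta^3)\\
 &=-6+\eta+\delta^2F(\xi)+O(\delta^2\Delta/R).
\end{aligned}
\end{equation}
For large $R$, this value is negative and the error term is at most $\delta^2\Delta/3$ in absolute value.

\emph{Step 3: completion to a tight frame.}
Let $L$ be $\binom{m+1}2$ times the number of rows of $B$, and let $\rho:=4LM$.
Form $A$ from the following rows.
\begin{enumerate}[(a)]
\item For each row $b$ of $B$, take $\rho^2$ copies of $b/\rho^2$.
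\item For each row $b$ of $B$ and each pair $0\leq k<l\leq m$, put $v:=(b_ke_l-b_le_k)/\rho$. Take two copies of each of $\frac12(e_0/L+v)$ and $\frac12(e_0/L-v)$.
\item For $1\leq i\leq m$, take $L$ copies of $e_i/L$.
\end{enumerate}
The number of rows is polynomial in $m$, and $A$ is constructed in polynomial time.
Lagrange's identity
\[
 \ip bx^2+\sum_{0\leq k<l\leq m}(b_kx_l-b_lx_k)^2=\|b\|^2\|x\|^2
\]
gives $\|Ax\|^2=(\rho^{-2}\sum_b\|b\|^2+L^{-1})\|x\|^2$.
Thus $A$ is a tight frame.
Moreover,
\[
 \|Ax\|_1=\|Bx\|_1+\sum_v2\max\bigl\{|x_0|/L,\ |\ip vx|\bigr\}+\sum_i|x_i|.
\]
There are $L$ vectors $v$, each of norm at most $2M/\rho=1/(2L)$.
Hence $\|Ax\|_1\geq\widetilde N(x)$, with equality whenever $\|x\|\leq2|x_0|$, and in particular on $\Omega$.
So $G$ and $\widetilde G$ have the same minimum over the sphere.
By \eqref{eq:minQ}, \eqref{eq:expansion}, and Step~1, the Subset Sum instance has a solution if and only if
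\[
 \min Q\leq\tau:=\tfrac12\|y\|^2-6+\eta+\tfrac12\delta^2\Delta.\qedhere
\]
\end{proof}

\subsection{The number of convex proximal evaluations}

The next bound is unconditional and already holds in the plane.
A \emph{query} asks for $N(z)$ or for $\prox_{\lambda N}(z)$, with any $z$ and any $\lambda>0$.

\begin{thm}\label{thm:oracle}
There is an absolute constant $\varepsilon_0>0$ with the following property.
For every integer $L\geq1$, there are norms $N_0,\dots,N_L$ on $\bR^2$ whose paths at $y=(4,0)$ have $O(L)$ pieces and $\kappa=O(1)$, and for which the following holds.
Suppose that a randomized algorithm accesses the norm through at most $m$ queries and, for each $N_k$, returns with probability at least $2/3$ a point $\hat x$ with
\[
 Q(\hat x)\leq(1+\varepsilon_0L^{-2})\min Q.
\]
Then $m\geq2L/3-1$.
\end{thm}
\begin{proof}
Let $e(\theta):=(\cos\theta,\sin\theta)$ and $g(\theta):=8\cos^2\theta-1$.
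By \eqref{eq:polar2}, $Q(0)=8$ and
\begin{equation}\label{eq:planar}
 Q(re(\theta))=7+\tfrac12(r-4\cos\theta)^2+N(e(\theta))-g(\theta)\qquad(r>0).
\end{equation}
We construct a polygon whose support function nearly equals $g$ on an arc.
We then hide the minimizer by deleting a pair of opposite vertices.

Fix a small absolute constant $\omega>0$ and let $\Theta:=[\pi/4-\omega,\pi/4+\omega]$.
On $\Theta$ we have $g+g''=3-12\cos2\theta\in[2,4]$.
The curve $c(\theta):=g(\theta)e(\theta)+g'(\theta)e'(\theta)$ satisfies $c'=(g+g'')e'$.
Hence, for $\theta,\vartheta\in\Theta$,
\begin{equation}\label{eq:gap}
 g(\theta)-\ip{c(\vartheta)}{e(\theta)}=\int_\vartheta^\theta(g+g'')(s)\sin(\theta-s)\,ds.
\end{equation}
This quantity lies between $2(1-\cos(\theta-\vartheta))$ and $4(1-\cos(\theta-\vartheta))$.
It increases strictly as $\vartheta$ moves away from $\theta$ on either side.

For $0\leq j\leq2L$, let $\theta_j:=\pi/4-\omega+j\omega/L$ and $c_j:=c(\theta_j)$.
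Put
\[
 c_-:=c_0-28e'(\theta_0),\qquad c_+:=c_{2L}+28e'(\theta_{2L}).
\]
Let $C_0$ be the convex hull of $c_-,c_0,\dots,c_{2L},c_+$ and their negatives.
For $1\leq k\leq L$, let $C_k$ be the convex hull obtained when $\pm c_{2k-1}$ are omitted.
Let $N_k$ be the support function of $C_k$.
These polygons are uniformly bounded and contain the fixed nondegenerate parallelogram with vertices $\pm c_-,\pm c_+$.
The bounds on the number of pieces and on $\kappa$ follow from Lemma~\ref{lem:pieces} and \eqref{eq:kappa}.

For $\theta\in\Theta$, the inner products of $e(\theta)$ with $c_-,c_0,\dots,c_{2L},c_+$ are all $3+O(\omega)$, and hence positive.
Those with $c_-$ and $c_+$ do not exceed those with $c_0$ and $c_{2L}$, respectively, and are strictly smaller in the interior of $\Theta$.
By \eqref{eq:gap}, the points $c_0,\dots,c_{2L}$ are therefore consecutive vertices of $C_0$.
Consequently, the sets $C_0\setminus C_k$ for $1\leq k\leq L$ are pairwise disjoint.
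Also, $N_k=N_0$ outside
\[
 W_k:=\{re(\theta):r\neq0,\ \theta_{2k-2}<\theta<\theta_{2k}\},
\]
and these sets are pairwise disjoint too.

Let $\gamma:=1-\cos(\omega/(2L))$.
By \eqref{eq:gap}, $N_0(e(\theta))\geq g(\theta)-4\gamma$ on $\Theta$.
For $0\leq\varphi\leq\pi/2$, the bounds $0<g(\theta_{2L})\leq7$, $|g'|\leq8$, and $\cos\varphi\geq1-\sin\varphi$ give
\[
 \ip{c_+}{e(\theta_{2L}+\varphi)}\geq g(\theta_{2L})+13\sin\varphi
 \geq g(\theta_{2L})+8\varphi\geq g(\theta_{2L}+\varphi).
\]
The same argument applies to $c_-$ at $\theta_0-\varphi$.
By $\pi$-periodicity, $N_0(e(\theta))\geq g(\theta)-4\gamma$ for every $\theta$.
On the other hand, for $k\geq1$, equation \eqref{eq:gap} gives
\[
 N_k(e(\theta_{2k-1}))\leq g(\theta_{2k-1})-2\bigl(1-\cos(\omega/L)\bigr)\leq g(\theta_{2k-1})-6\gamma.
\]
By \eqref{eq:planar}, the objective for $N_k$ is at least $7-4\gamma$ outside $W_k$, while its minimum is at most $7-6\gamma$.
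Choose $\varepsilon_0$ so that $\varepsilon_0L^{-2}\leq\gamma/4$ for all $L$.
A successful output for $N_k$ must then lie in $W_k$.

Each query has the same answer for $N_k$ as for $N_0$, except for at most one $k\geq1$.
For a value query, this follows from the disjointness of the sets $W_k$.
A proximal query is determined by the projection of $z/\lambda$ onto the polygon.
That projection is unchanged unless the projection onto $C_0$ lies in $C_0\setminus C_k$.

Now fix the random choices of the algorithm and run it on $N_0$.
For all but at most $m$ indices $k\geq1$, the run on $N_k$ is identical, and the common output lies in at most one $W_k$.
The algorithm thus succeeds for at most $m+1$ of these indices.
Averaging over its random choices gives $m+1\geq2L/3$.
\end{proof}

Taking $L$ of order $\varepsilon^{-1/2}$ shows that Theorem~\ref{thm:approx} is optimal up to a constant factor, even among adaptive randomized algorithms.
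The theorem also shows that, at a prescribed $\mu$, exact computation over paths with at most $K$ pieces and bounded $\kappa$ needs $\Omega(K)$ evaluations.
This contrasts with the average of $O(\log K)$ in Theorem~\ref{thm:average}.

\section{Conclusion}

The finite-candidate description of the $\ell_1/\ell_2$ proximity operator does not depend on the symmetry of the $\ell_1$ norm.
It holds for every sublinear numerator with a piecewise affine proximal path, with one quartic equation per piece.
For $\ell_1/\ell_2$, this viewpoint gives the sharp bound $n+2$ on the size of the proximal set and an exact algorithm that is linear on average over $\mu$.

For tight frames, the exact problem is NP-hard at a prescribed $\mu$, yet a nearly linear number of convex quadratic programs suffices on average.
For arbitrary numerators with $a=0$, the worst-case number of evaluations for relative error $\varepsilon$ is $\Theta(\varepsilon^{-1/2})$.
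We leave open the worst-case complexity of the exact problem when $N$ is the total variation on a general graph.

\end{document}
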